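\documentclass[12pt]{article}

\usepackage{a4, amsmath, amssymb, amsthm}

\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\imp}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}

\newtheoremstyle{plainsc}{3pt}{3pt}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{plainsc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\textbf{Least-Informative Priors \\ for Variable Selection \\ in
Gaussian Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
\textbf{Summary:} Power-expected-posterior (PEP) priors were designed to be
minimally informative. We determine how little information a prior for
variable selection can carry, and which prior carries the least. The setting
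is a Gaussian linear model with $p$ tested coefficients and $\nu\ge1$ residual
degrees of freedom. We optimize over all \textit{invariant} priors, whose
Bayes factors do not depend on the units or origin of the response. The
\textit{impact} of a prior is the distance by which it moves the posterior mean
of the natural parameter from its value under the independence Jeffreys prior,
expressed in degrees of freedom. For every sample size, design and data set,
the smallest possible impact is $p\sqrt{2(1-R^2)/(2-R^2)}$. Exactly one prior,
up to a constant factor, attains this value for all data sets. It is improper,
but for $\nu\ge2$ it has a proper version whose squared impact is larger by at
most one. This version has Cauchy tails, a variance scale of unit-information
order, and a closed-form Bayes factor. When $p\to\infty$, $p/\nu\to0$ and the
signal-to-noise ratio is bounded, it is also asymptotically optimal in
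Kullback--Leibler divergence, total variation and locally averaged frequentist
bias. When $\nu\to\infty$ and $R^2$ is bounded away from one, an invariant prior
can reproduce the Jeffreys posterior in the limit if and only if
$p=o(\sqrt\nu)$. The PEP prior with Jeffreys baseline has impact at least
$p-R^2/(1-R^2)$. A conditional PEP prior with a $\chi^2_1$-distributed amount of
imaginary information is compatible across models and, for $p=o(\nu)$, nearly
optimal.

\vspace*{0.15in}

\noindent
\textit{Keywords:} Bayes factors; Bayesian variable selection; Cauchy prior;
Invariance; Mixtures of $g$-priors; Power-expected-posterior priors; Prior
compatibility; Unit-information prior

\vspace*{0.15in}

\noindent
\textit{Note:} Abbreviations are listed before the references.

\section{Introduction}

Objective Bayesian regression uses different priors for estimation and for
model selection. For estimation the standard choice is the independence
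Jeffreys prior, whose credible intervals are the classical $t$ and $\chi^2$
intervals. For selection the tested coefficients need a proper prior, and
letting its variance grow sends the Bayes factor to zero (Bartlett, 1957). Many
proposals try to be proper while adding as little information as possible.
They include the Cauchy priors of Jeffreys (1961) and Zellner and Siow (1980),
the unit-information priors of Kass and Wasserman (1995), intrinsic and
expected-posterior priors (Berger and Pericchi, 1996; P\'erez and Berger,
2002), and mixtures of $g$-priors (Liang et al., 2008). The criteria of Bayarri
et al.\ (2012) narrow the choice, but leave a large class of candidates.

Fouskakis, Ntzoufras and Draper (2015) made minimal information the explicit
aim of their power-expected-posterior (PEP) prior. They wanted a prior that is
compatible across models, needs no training sample, and affects the posterior
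as little as one observation would, even when the number of covariates $p$ is
close to the sample size $n$. They assessed this empirically, by comparison
with least squares and with the Jeffreys posterior. Their aim raises three
questions. How close to the Jeffreys posterior can a model-selection prior
come? Is one prior closest for all data sets? Can the PEP construction produce
it?

In this paper we answer these questions for priors that are invariant under
changes of units and origin of the response. We measure the impact of a prior
by the standardized shift that it causes in the posterior mean of the natural
parameter. With $\nu$ residual degrees of freedom, the impact is minimized for
all data sets if and only if the Bayes factor is proportional to
\begin{equation}\label{Bstar}
B_*=(1-R^2)^{-\nu/2}\,(2-R^2)^{-p/2}.
\end{equation}
The prior that yields (\ref{Bstar}) is improper, with a logarithmic divergence.
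Adjusting it by one degree of freedom gives a proper prior, which for large
$\nu$ is approximately the Zellner--Siow prior with $n$ replaced by $2\nu$.
Polynomial tails and a variance scale of order $n$, which are usually adopted
by convention, thus arise from a single optimization problem. The minimum
impact is of order $p$ degrees of freedom unless $R^2$ is close to one. In this
sense no invariant prior has unit information when $p$ is large.

The closest earlier work is that of Moran, Ro\v{c}kov\'a and George (2019).
Following a warning of Jeffreys, they showed that conjugate priors act like $p$
pseudo-observations on the error variance, and noted that an adaptive prior
scale can offset this effect. Our bound accounts for the shrinkage that such an
offset requires and finds the best balance over all invariant priors. That the
Jeffreys posterior of a standardized mean cannot be obtained from a prior on
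that parameter is a marginalization paradox (Stone and Dawid, 1972). For $p=1$
and large $n$ our minimizer has the form of the reference prior of Bernardo
(1979) for that problem. Bayarri and Garc\'ia-Donato (2008) obtained Cauchy
priors from divergences between models, by definition rather than by
optimization. Other measures of prior impact appear in Morita, Thall and
M\"uller (2008) and Ley, Reinert and Swan (2017).

Two points about the scope of the results should be made at the start.

\begin{itemize}

\item Minimal impact is one objective among several. Shrinkage can reduce mean
squared error, and we make no claim that the least-informative prior predicts
best.

\item The models have full rank and at least one residual degree of freedom.
The main bound and its attainment (Theorems \ref{thm:lower} and
\ref{thm:opt}) are exact, and need no other relation between $p$ and $n$.

\end{itemize}

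The paper is organized as follows. The next two sub-Sections define invariant
priors and their impact. Section \ref{sec:li} gives the lower bound, the priors
that attain it, and their connection with PEP priors. Section \ref{sec:other}
shows that three other measures of impact lead asymptotically to the same
answer. Section \ref{sec:cons} treats consistency, Section \ref{sec:multi}
treats multivariate responses, and Section \ref{sec:disc} concludes.

\subsection{Invariant priors for variable selection}

Under model $M_\ell$, let $\by\sim N_n(\X_\ell\bb_\ell,\sigma^2\Id_n)$, where
$\X_\ell$ has full column rank $d_\ell$. The reference model $M_0$, usually the
constant model, is nested in $M_\ell$ and has dimension $d_0$, which is held
fixed in all limits. Put
\[
p=d_\ell-d_0\ge1,\qquad \nu=n-d_\ell\ge1,\qquad n_0=n-d_0=\nu+p .
\]
Choose an orthonormal basis of $\mathbb R^n$ whose first $d_0$ and first
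$d_\ell$ vectors span the columns of $\X_0$ and $\X_\ell$, respectively. In this
basis $\by=(z_0,z,e)$ has mean $(\alpha,\mu,0)$, with $z,\mu\in\mathbb R^p$, and
$M_0$ states that $\mu=0$. The residual sums of squares under $M_\ell$ and $M_0$
are $S=|e|^2$ and $T=S+|z|^2$. We always assume $S>0$, and write
$\lambda=\sigma^{-2}$, $\theta=\mu/\sigma$, $R^2=|z|^2/T$ and
\begin{equation}\label{omega}
\zeta=\frac{z}{\sqrt S},\qquad q=|\zeta|^2=\frac{R^2}{1-R^2},\qquad
\omega=\frac{1}{1+q/2}=\frac{2(1-R^2)}{2-R^2}\in(0,1].
\end{equation}

The \textit{baseline} priors are the independence Jeffreys priors,
$\pi^N=d\alpha\,d\mu\,d\sigma/\sigma$ under $M_\ell$ and
$d\alpha\,d\sigma/\sigma$ under $M_0$. The second has marginal likelihood
$m_0^N\propto T^{-n_0/2}$. We consider priors $\pi$ under $M_\ell$ whose marginal
likelihood $m_\pi$ is positive and finite whenever $S>0$, and put
$BF_\pi=m_\pi/m_0^N$. A prior is \textit{invariant} if it has the form
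\begin{equation}\label{inv}
\pi=d\alpha\;\frac{d\sigma}{\sigma}\;H(d\theta)
\end{equation}
for some measure $H$ on $\mathbb R^p$. We call it \textit{proper} if $H$ is a
probability measure. This is the form required by the group-invariance
criterion of Bayarri et al.\ (2012). The measure $H$ may depend on $n$ and on
the design, and need not be symmetric or have a density. The class contains the
usual mixtures of $g$-priors, the intrinsic prior, the PEP prior with Jeffreys
baseline, and averages of these over submodels.

Integrating out $\alpha$ and putting $\tau=1/\sigma$ gives
\begin{equation}\label{marg}
m_\pi\propto\int\!\!\int_0^\infty \tau^{n_0-1}
\exp\Big(-\frac{\tau^2T}{2}+\tau z^T\theta-\frac{|\theta|^2}{2}\Big)\,
d\tau\,H(d\theta).
\end{equation}
Hence $BF_\pi$ depends on the data only through $\zeta$. When $H$ is a point
mass at $\theta$, polar coordinates show that $BF_\pi$ is the ratio of the
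densities of the direction $(z,e)/\sqrt T$ under $\theta$ and under $M_0$.
Therefore
\begin{equation}\label{meanone}
\E_{M_0}\,BF_\pi=1\qquad\text{for every proper invariant prior.}
\end{equation}

\subsection{The impact of a prior}

Write $\E_\pi$ and $\E_N$ for posterior expectations under $\pi$ and $\pi^N$,
and $\mathrm{SD}_N$ for the baseline posterior standard deviation. Model
$M_\ell$ is an exponential family with natural parameter
$(\lambda,\lambda\bb_\ell)$. We define the \textit{impact} of $\pi$ at $\by$ as
\begin{equation}\label{impact}
\imp_\pi=\sqrt{2\nu}\;\sup_f\frac{|\E_\pi f-\E_N f|}{\mathrm{SD}_N(f)},
\end{equation}
where $f$ ranges over the nonzero linear functions of the natural parameter.
The supremum is the largest shift caused by the prior, in posterior standard
deviations. The factor $\sqrt{2\nu}$ converts it to degrees of freedom: by the
next Lemma, the prior $\sigma^{-j}\pi^N$, which adds $j>0$ degrees of freedom to
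the posterior of $\sigma^2$, has impact $j$.

\begin{lemma}\label{lem:impact}
Let $A=\lambda S$, $B=\lambda\sqrt S(\mu-z)$ and
$B_0=\lambda\sqrt S(\alpha-z_0)$. For every prior,
\begin{equation}\label{impact2}
\imp_\pi^2=(\E_\pi A-\nu)^2+2|\E_\pi B|^2+2|\E_\pi B_0|^2 .
\end{equation}
The marginal likelihood is a smooth function of $(z_0,z,S)$, it determines
$\pi$, and
\begin{equation}\label{score}
\E_\pi A=-2S\,\partial_S\log m_\pi,\quad
\E_\pi B=\sqrt S\,\nabla_z\log m_\pi,\quad
\E_\pi B_0=\sqrt S\,\nabla_{z_0}\log m_\pi .
\end{equation}
\end{lemma}

\begin{proof}
For fixed data, $(A,B,B_0)$ is an invertible linear function of the natural
parameter. Under the baseline posterior, $A\sim\chi^2_\nu$ and
$(B,B_0)\,|\,A\sim N(0,A\,\Id)$. The vector therefore has mean $(\nu,0,0)$ and
covariance matrix $\mathrm{diag}(2\nu,\nu\Id,\nu\Id)$. The supremum in
(\ref{impact}) is the corresponding Mahalanobis distance, which gives
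(\ref{impact2}).

The likelihood is proportional to
$\lambda^{n/2}\exp\{-\lambda(S+|z-\mu|^2+|z_0-\alpha|^2)/2\}$. Thus $m_\pi$ is the
Laplace transform, in the natural parameter, of $\pi$ times a fixed positive
function. Its argument $(-|\by|^2/2,z_0,z)$ ranges over an open set on which the
transform is finite. Such a transform determines the measure and can be
differentiated under the integral sign, which gives (\ref{score}).
\end{proof}

\section{Least-informative (LI) priors}\label{sec:li}

\subsection{A lower bound for all invariant priors}

For an invariant prior, define the smooth function $\psi$ by
\begin{equation}\label{psi}
BF_\pi=B_*\,e^{\psi(\zeta)},
\end{equation}
with $B_*$ as in (\ref{Bstar}). The squared impact then splits into a part that
is common to all invariant priors and a part that measures the variation of
$\psi$.

\begin{theorem}\label{thm:lower}
For every invariant prior and every data set,
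\begin{equation}\label{pyth}
\imp_\pi^2=p^2\omega+2|\nabla\psi(\zeta)|^2+\big\{\zeta^T\nabla\psi(\zeta)\big\}^2 .
\end{equation}
In particular, $\imp_\pi\ge p\sqrt\omega$.
\end{theorem}

\begin{proof}
By (\ref{psi}),
$m_\pi\propto S^{-\nu/2}(2S+|z|^2)^{-p/2}\exp\psi(z/\sqrt S)$. From
(\ref{score}) we obtain $\E_\pi B_0=0$ and
\begin{equation}\label{moments}
\E_\pi A-\nu=p\,\omega+\zeta^T\nabla\psi,\qquad
\E_\pi B=-\tfrac12\,p\,\omega\,\zeta+\nabla\psi .
\end{equation}
Substitute these into (\ref{impact2}). The cross terms
$\pm2p\omega\,\zeta^T\nabla\psi$ cancel, and the terms free of $\psi$ add up to
$p^2\omega^2(1+q/2)=p^2\omega$.
\end{proof}

The reason for the bound can be seen from the estimates
$\hat\sigma^2=1/\E_\pi\lambda$ and $\hat\mu=\E_\pi(\lambda\mu)/\E_\pi\lambda$,
which equal $S/\nu$ and $z$ under the baseline prior. By (\ref{moments}), every
invariant prior satisfies
\begin{equation}\label{euler}
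\E_\pi(A-\zeta^TB)=n_0,\qquad\text{that is,}\qquad
(\nu+p)\,\hat\sigma^2=S+z^T(z-\hat\mu).
\end{equation}
A prior that does not shrink the coefficients must therefore divide $S$ by
$\nu+p$. A prior that divides $S$ by $\nu$ must shrink the coefficients.
Theorem \ref{thm:lower} identifies the best compromise.

A prior that is not invariant can escape the bound only if its Bayes factor
depends strongly on the units. For an arbitrary prior let
$\varepsilon=(2S\partial_S+z^T\nabla_z)\log BF_\pi$, the elasticity of the Bayes
factor when the residuals from $M_0$ are rescaled. Then (\ref{score}) gives
$(\E_\pi A-\nu)-\zeta^T\E_\pi B=p-\varepsilon$, and the Cauchy--Schwarz
inequality gives
\begin{equation}\label{noninv}
\imp_\pi\ge|p-\varepsilon|\sqrt\omega .
\end{equation}

\subsection{Priors that attain the bound}

\subsubsection{Prior setup}

Zellner's $g$-prior is (\ref{inv}) with $\theta\sim N_p(0,g\Id_p)$. Put
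$u=1/(1+g)$. After $\alpha$ and $\mu$ are integrated out, the likelihood is
proportional to
\begin{equation}\label{glik}
\lambda^{n_0/2}\,u^{p/2}\exp\{-\lambda S(1+uq)/2\},
\end{equation}
and $u=1$ gives the corresponding expression for $M_0$. Given $(\lambda,u)$,
the posterior distributions of $\alpha$ and $\mu$ are independent, with
\begin{equation}\label{gpost}
\alpha\sim N(z_0,\sigma^2\Id),\qquad
\mu\sim N\big((1-u)z,\,(1-u)\sigma^2\Id\big).
\end{equation}

For $0\le a<\nu$ we define the \textit{LI prior} $\pi^{(a)}$ as the mixture of
$g$-priors with
\begin{equation}\label{LI}
1+g=\frac2w,\qquad \pi(w)\propto w^{a/2-1}(1-w)^{(\nu-a)/2-1},\quad 0<w<1 .
\end{equation}
For $a>0$ this is a Beta density and the prior is proper; for $a=0$ it is
improper. The device of tying the Beta parameters to $\nu$ to obtain a closed
form is due to Maruyama and George (2011), and for $a>0$ the density (\ref{LI})
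belongs to the broad families of Li and Clyde (2018) and Fouskakis and
Ntzoufras (2022). Our contribution is its optimality among all invariant
priors, which depends on the factor 2.

\subsubsection{Posterior distribution and marginal likelihood}

\begin{lemma}\label{lem:post}
The posterior under $\pi^{(a)}$ is given by (\ref{gpost}) together with
\begin{equation}\label{rep}
A=V+\omega U,\qquad u=\frac{\omega U}{2A},
\end{equation}
where $U\sim\chi^2_{p+a}$ and $V\sim\chi^2_{\nu-a}$ are independent. For $a>0$
the Bayes factor is
\begin{equation}\label{BFa}
BF^{(a)}=C_a\,\omega^{a/2}\,B_*,\qquad
C_a=\frac{\Gamma(\frac{p+a}{2})\,\Gamma(\frac\nu2)}
{\Gamma(\frac a2)\,\Gamma(\frac{n_0}{2})},
\end{equation}
and for $a=0$ it is proportional to $B_*$.
\end{lemma}

\begin{proof}
Multiply (\ref{glik}), with $u=w/2$, by the kernel in (\ref{LI}) and by
$dw\,d\lambda/\lambda$. Change variables to $\lambda_1=\lambda w$ and
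$\lambda_2=\lambda(1-w)$, so that
$d\lambda_1\,d\lambda_2=\lambda\,d\lambda\,dw$. The product becomes
\[
2^{-p/2}\;\lambda_1^{(p+a)/2-1}e^{-\lambda_1S/(2\omega)}\;
\lambda_2^{(\nu-a)/2-1}e^{-\lambda_2S/2}\;d\lambda_1\,d\lambda_2 .
\]
Taking $U=\lambda_1S/\omega$ and $V=\lambda_2S$ gives (\ref{rep}). The total mass
is
\[
2^{-p/2}\,\Gamma\big(\tfrac{p+a}2\big)\,\Gamma\big(\tfrac{\nu-a}2\big)\,
\omega^{(p+a)/2}\,(2/S)^{n_0/2},
\]
and the corresponding mass under $M_0$ is $\Gamma(n_0/2)(2/T)^{n_0/2}$. Since
$B_*=(\omega/2)^{p/2}(T/S)^{n_0/2}$, the ratio is proportional to
$\omega^{a/2}B_*$. Dividing by the Beta normalizing constant gives $C_a$.
\end{proof}

The posterior can thus be sampled exactly, and the Bayes factor needs no
numerical integration. We can now state the main result.

\begin{theorem}\label{thm:opt}
Let $p\ge1$, $\nu\ge1$ and $0\le a<\nu$.
\begin{enumerate}
\item[(a)] For every data set, $\pi^{(a)}$ has
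$\imp^2=p^2\omega+a^2(1-\omega)$.
\item[(b)] Up to a constant factor, $\pi^{(0)}$ is the only invariant prior that
attains the minimum impact $p\sqrt\omega$ for every data set.
\item[(c)] If an invariant prior has $\imp_\pi^2\le p^2\omega+a^2$ for every
data set, then
\[
|\psi(\zeta)-\psi(0)|\le a\log(2/\sqrt\omega).
\]
If it is also proper, then $a>0$ and $BF_\pi\le(4/\omega)^a\,BF^{(a)}$ for every
data set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:post}, $\psi=-\frac a2\log(1+|\zeta|^2/2)$ up to a
constant, so $\nabla\psi=-a\omega\zeta/2$. The last two terms of (\ref{pyth})
add up to $a^2\omega^2(q/2)(1+q/2)=a^2(1-\omega)$.

(b) By (\ref{pyth}), equality for all data forces $\psi$ to be constant. Then
$m_\pi$ is proportional to the marginal likelihood of $\pi^{(0)}$, and by Lemma
\ref{lem:impact} the priors are proportional.

(c) Parametrize each ray from the origin by $|\zeta|=\sqrt2\sinh\rho$, so that
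$\omega=\cosh^{-2}\rho$. Since $(d|\zeta|/d\rho)^2=2+|\zeta|^2$, keeping only the
radial part of $\nabla\psi$ in (\ref{pyth}) gives
\begin{equation}\label{radial}
(\partial_\rho\psi)^2\le\imp_\pi^2-p^2\omega .
\end{equation}
Hence $|\psi(\zeta)-\psi(0)|\le a\rho\le a\log(2\cosh\rho)$, which is the first
claim. If $\pi$ is proper, then $a>0$ by (b). Applying (\ref{meanone}) to $\pi$
and to $\pi^{(a)}$,
\[
1=\E_{M_0}\big(B_*e^\psi\big)\ge
e^{\psi(0)}2^{-a}\,\E_{M_0}\big(B_*\omega^{a/2}\big)=e^{\psi(0)}2^{-a}/C_a .
\]
Therefore $e^{\psi(\zeta)}\le2^aC_a(2/\sqrt\omega)^a$, which is the second claim.
\end{proof}

\subsubsection{Specification of the hyper-parameter}

No proper prior is exactly optimal for all data, but $\pi^{(a)}$ comes within
$a^2$ of the minimum squared impact, uniformly in $n$, $p$ and the data. Any
prior that does as well has the same Bayes factor, up to a multiplicative
constant and a factor bounded in terms of $a$ and $R^2$ alone. Among proper
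priors that do as well, $\pi^{(a)}$ penalizes $M_\ell$ least, up to the factor
$(4/\omega)^a$.

For $\nu\ge2$ we suggest $a=1$, which allows an excess of one degree of freedom.
As $\nu\to\infty$, $\nu w$ converges in law to $\chi^2_a$, so for fixed $p$ the
prior of $x=\theta/\sqrt{2\nu}$ converges to the law with density proportional
to $(1+|x|^2)^{-(p+a)/2}$. For $a=1$ this is the multivariate Cauchy
distribution. The choice of $a$ remains a convention, but it is a mild one. The
factor $\Gamma(a/2)$ in (\ref{BFa}) is common to all models other than $M_0$, so
the Bayes factor between any two of them has a positive finite limit as
$a\to0$.

The optimum is fairly flat in the scale. If 2 is replaced by $\gamma\ge1$ in
(\ref{LI}), with $a=0$, the proof of Lemma \ref{lem:post} gives
$m_\pi\propto S^{-\nu/2}(\gamma S+|z|^2)^{-p/2}$, and so
$\imp^2=p^2(\gamma^2+2q)/(\gamma+q)^2$. The ratio of this to $p^2\omega$ is largest
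at $q=\gamma$, where it equals $(\gamma+2)^2/(8\gamma)$. It is $9/8$ for
$\gamma=1$, which corresponds to the Zellner--Siow scale. It is unbounded as
$\gamma\to\infty$, so making the prior more diffuse eventually makes it more
informative.

\subsection{Connection with PEP priors}

For any mixture of $g$-priors put $K=n_0\,\E_\pi\{u/(1+uq)\}$. By (\ref{glik})
and (\ref{gpost}), $\E_\pi A=n_0-qK$ and $\E_\pi B=-K\zeta$. Hence
\begin{equation}\label{gimpact}
\imp_\pi^2=(p-qK)^2+2qK^2=p^2\omega+(1-\omega)\{(2+q)K-p\}^2 .
\end{equation}

\subsubsection{The Jeffreys baseline with fixed power: J-PEP}

The J-PEP prior of Fouskakis et al.\ (2015) uses $n^*=n$ imaginary observations
and the power $1/\delta=1/n$. Fouskakis and Ntzoufras (2022, Section 2) showed
that it is the mixture of $g$-priors with $n/g\sim\mathrm{Beta}(\nu/2,\nu/2)$. It
therefore shrinks the coefficients by less than $1/(n+1)$, as intended. By
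(\ref{euler}), its impact falls on the error variance instead.

\begin{theorem}\label{thm:jpep}
The J-PEP prior has $\imp\ge p-q$ for every data set. Suppose that $M_\ell$ is
true, $p/n\to\kappa\in(0,1)$ and $|\theta|^2/n$ is bounded. Then the
equal-tailed J-PEP interval for any tested coefficient, with posterior
probability $2\Phi(c)-1$, has limiting coverage $2\Phi(c\sqrt{1-\kappa})-1$.
\end{theorem}

\begin{proof}
Since $u\le1/(n+1)$, we have $K<1$, and the first claim follows from
(\ref{gimpact}). A tested coefficient is a multiple of $b^T\mu$ for a unit
vector $b$. Given $u$, the posterior of $b^T(\mu-z)$ is that of
\[
-u\,b^Tz+\{(1-u)(1+uq)S/n_0\}^{1/2}\;t_{n_0}.
\]
Take the true $\sigma$ to be 1. Then $|z|=O_P(\sqrt n)$, $q=O_P(1)$ and
$S/n_0\to1-\kappa$ in probability. The displayed law therefore tends to
$N(0,1-\kappa)$, uniformly in $u\le1/(n+1)$. The interval has endpoints
$b^Tz\pm c\sqrt{1-\kappa}+o_P(1)$, while $b^T(z-\mu)\sim N(0,1)$ in repeated
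sampling.
\end{proof}

For $\kappa=3/4$, a nominal 95\% interval has limiting coverage 67\%. The ratio of
the J-PEP impact to the minimum is unbounded; at $q=p/2$ it exceeds
$\sqrt p/4$. As a numerical example, the 22-covariate ozone model of Fouskakis
et al.\ (2015) has $n=330$ and $R^2=0.85$. The minimum impact is 11.24 degrees of
freedom, that of $\pi^{(1)}$ is 11.27, and that of J-PEP is at least 16.33.

\subsubsection{A compatible prior with random power: C-PEP}

The PEP construction achieves compatibility by using the same imaginary data
for all models. This property can be kept at little cost. We condition on
$\sigma^2$, as in Fouskakis and Ntzoufras (2016), and give $\delta$ a prior, as in
Fouskakis, Ntzoufras and Perrakis (2018).

Given $(\sigma,\delta)$, generate $n$ imaginary observations at the actual
design from $M_0$, with variance $\delta\sigma^2$. Use them to update a flat prior
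on $\bb_\ell$, with the same variance. The imaginary statistic $z^*$ is
$N(0,\delta\sigma^2\Id)$ and $\mu\,|\,z^*\sim N(z^*,\delta\sigma^2\Id)$, so the
result is the $g$-prior with $g=2\delta$. The imaginary sample is worth
$n/\delta$ observations. We let
\begin{equation}\label{cpep}
n/\delta\sim\chi^2_1 ,
\end{equation}
so that it is worth one observation on average, and we give $\sigma$ its
baseline prior. Neither (\ref{cpep}) nor the imaginary data depend on $M_\ell$.
We call the result the \textit{C-PEP} prior. It is the Zellner--Siow Cauchy
prior with $n$ replaced by $2n$.

\begin{theorem}\label{thm:cpep}
Let $\nu>3$ and $\eta=\{d_0+d_\ell+2n(p+3)/(\nu-3)\}/n_0$. For every data set the
C-PEP prior satisfies
\[
p^2\omega\le\imp^2\le(1+\eta^2/4)\,p^2\omega+1 .
\]
In particular, when $p/n\to0$ the factor $1+\eta^2/4$ is $1+O(p^2/n^2)$.
\end{theorem}

\begin{proof}
Let $h=1/g$, which has prior density proportional to $h^{-1/2}e^{-nh}$, and let
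$x=(1+q)h$. By (\ref{glik}), the posterior density of $h$ is
\[
f(h)\propto h^{(p-1)/2}(1+x)^{-n_0/2}\,e^{-nh}(1+h)^{\nu/2},
\]
and $K=n_0\,\E_\pi\{h/(1+x)\}$. The derivative of $hf(h)$ integrates to zero,
so
\[
p+1=(1+q)K+\E_\pi\Big(2nh-\frac{\nu h}{1+h}\Big)=(1+q+\gamma)K,
\]
where
\[
\gamma=\frac1{n_0}\,\widetilde\E\Big\{(1+x)\Big(2n-\frac{\nu}{1+h}\Big)\Big\}
\]
and $\widetilde\E$ refers to the density proportional to $f(h)h/(1+x)$.

Under that density, $x$ has a Beta-prime$(\frac{p+3}2,\frac{\nu-1}2)$ density
multiplied by the decreasing function $e^{-nh}(1+h)^{\nu/2}$ and renormalized.
Hence $\widetilde\E x\le(p+3)/(\nu-3)$. Since $x\ge h$,
\[
1\le\frac{2n-\nu}{n_0}\le\gamma\le
\frac{2n-\nu+2n\,\widetilde\E x}{n_0}\le1+\eta .
\]
Now $(2+q)K=(p+1)/\{1+\omega(\gamma-1)/2\}$ and $p+1\le2p$, so that
\[
-p\,\omega\eta\le(2+q)K-p\le1 .
\]
Substitute this in (\ref{gimpact}) and use $\omega(1-\omega)\le1/4$.
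\end{proof}

\section{Other measures of impact}\label{sec:other}

Definition (\ref{impact}) uses posterior means only. In this Section we show
that, for $p=o(\nu)$, its conclusions also hold asymptotically for two distances
between whole posterior distributions and for a frequentist criterion.

\subsection{Kullback--Leibler divergence}

Let $\Pi$ and $\Pi^N$ be the posteriors under $\pi$ and $\pi^N$, and let
$\KL_\pi=\E_\pi\log(d\Pi/d\Pi^N)$, taken to be infinite if the density does not
exist.

\begin{theorem}\label{thm:kl}
\begin{enumerate}
\item[(a)] Every invariant prior has $\KL_\pi\ge p^2\omega/(4n_0)$ for every
data set.
\item[(b)] If $\nu>5$, then for every data set
\[
\KL_{\pi^{(1)}}\le\frac{1}{4(\nu-3)}
\Big[1+(p+1)(p+3)\,\omega\Big\{1+\frac{p+6}{2(\nu-5)}\Big\}\Big].
\]
\item[(c)] Let $p\le\nu$, $0\le\epsilon\le1$ and $r<1$. If an invariant prior
has $\KL_\pi\le(1+\epsilon)p^2\omega/(4\nu)$ whenever $R^2\le r$, then
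$|\psi(\zeta)-\psi(0)|\le2p\sqrt{\epsilon+6p/\nu}$ whenever $R^2\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We use the variational inequality $\KL_\pi\ge\E_\pi f-\log\E_Ne^f$ with
$f=sA+t^TB$, for which
\begin{equation}\label{mgf}
\E_N\,e^{sA+t^TB}=(1-2s-|t|^2)^{-\nu/2}.
\end{equation}
Put $x=\E_\pi A/\nu$, take $t=\E_\pi B/(\nu x)$, and choose $s$ so that
$1-2s-|t|^2=1/x$. This gives
\[
\KL_\pi\ge\frac\nu2(x-1-\log x)+\frac{|\E_\pi B|^2}{2\nu x}.
\]
Since $x-1-\log x\ge(x-1)^2/\{2\max(1,x)\}$ and $\nu x\le\nu+\imp_\pi$, we obtain
\begin{equation}\label{klimp}
\KL_\pi\ge\frac{\imp_\pi^2}{4(\nu+\imp_\pi)} .
\end{equation}
The right side increases with $\imp_\pi$. Now use Theorem \ref{thm:lower} and
$\nu+p\sqrt\omega\le n_0$.

(b) We use (\ref{rep}) with $a=1$. By convexity it suffices to bound the
divergence given $U$ and then average. By the chain rule, this divergence is the
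sum of a term for $A$ and a term for $\mu$ given $A$; the conditional law of
$\alpha$ is the same under both posteriors. We need the moments
\[
\E V^{-1}=\frac1{\nu-3},\qquad \E V^{-2}=\frac1{(\nu-3)(\nu-5)},\qquad
\E U^2=(p+1)(p+3).
\]
The divergence of the law of $V+\omega U$, for fixed $U$, from $\chi^2_\nu$ is
\[
D+\E\Big\{\frac{\omega U}2-\frac{\nu-2}2\log\Big(1+\frac{\omega U}V\Big)
\,\Big|\,U\Big\}\le D+\frac{(\nu-2)\,\omega^2U^2}{4(\nu-3)(\nu-5)},
\]
where we used $\log(1+v)\ge v-v^2/2$ and dropped the negative term linear in
$U$. Here $D$ is the divergence of $\chi^2_{\nu-1}$ from $\chi^2_\nu$. With
$k=(\nu-1)/2$, Taylor's theorem gives
\[
D=\log\frac{\Gamma(k+\frac12)}{\Gamma(k)}-\frac12(\log\Gamma)'(k)
\le\frac18(\log\Gamma)''(k)\le\frac1{8(k-1)}=\frac1{4(\nu-3)} .
\]
By (\ref{gpost}) and $u\le1/2$, the term for $\mu$ is
\[
\frac p2\{-u-\log(1-u)\}+\frac{u^2Aq}{2}\le\frac{u^2(p+Aq)}2
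\le\frac{\omega^2U^2}{8}\Big(\frac p{V^2}+\frac qV\Big).
\]
Adding the two terms and averaging,
\[
\KL_{\pi^{(1)}}\le\frac1{4(\nu-3)}\Big[1+\omega^2\,\E U^2
\Big\{1+\frac q2+\frac{p+6}{2(\nu-5)}\Big\}\Big].
\]
The claim follows from $\omega(1+q/2)=1$ and $\omega\le1$.

(c) By (\ref{klimp}),
$\imp_\pi^2\le(1+\epsilon)p^2\omega(1+\imp_\pi/\nu)\le2p^2+2p\,\imp_\pi$, so
$\imp_\pi\le3p$. Substituting this back gives
$\imp_\pi^2-p^2\omega\le p^2\omega(\epsilon+6p/\nu)$. Now integrate along a ray,
using (\ref{radial}) and $\int_0^\infty d\rho/\cosh\rho<2$.
\end{proof}

Suppose that $p\to\infty$ and $p/\nu\to0$. Uniformly on $R^2\le r$, the bounds
in (a) and (b) are both $(1+o(1))p^2\omega/(4\nu)$. So $\pi^{(1)}$ does
asymptotically as well as the best invariant prior chosen after seeing the
data. By (c), every sequence of invariant priors with this property has
$\log BF_\pi=\log B_*+\text{constant}+o(p)$ on that set.

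\subsection{Total variation}

Let $\TV_\pi=\sup_F|\Pi(F)-\Pi^N(F)|$. Infima below are over invariant priors,
and limits are along arbitrary sequences of models and data sets.

\begin{theorem}\label{thm:tv}
\begin{enumerate}
\item[(a)] If $p/\nu\to0$ and $p\sqrt{\omega/(2\nu)}\to\Delta\in[0,\infty]$, then
both $\inf_\pi\TV_\pi$ and $\TV_{\pi^{(1)}}$ converge to $2\Phi(\Delta/2)-1$.
\item[(b)] If $\nu\to\infty$ and $R^2\le r<1$, then $\inf_\pi\TV_\pi\to0$ if and
only if $p^2/\nu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Lower bound in (a).} Put $s=\sqrt T/\sigma$ and $x=z^T\theta/\sqrt T$.
Let $P_{j,x}$ be the law on $s>0$ with density proportional to
$s^{j-1}\exp(-s^2/2+xs)$. By (\ref{marg}), the posterior of $s$ given $\theta$ is
$P_{n_0,x}$ under every invariant prior. Under the baseline prior it is
$P_{\nu,x}$, because $d\mu=\sigma^p\,d\theta$.

Let $\bar s=\sqrt{\nu(1+q)}$, $\bar x=\bar s-\nu/\bar s$ and
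$k=1+\nu/\bar s^2\in(1,2]$. Under $\Pi^N$, the variable $x$ is
$\bar x\sqrt{A/\nu}$ plus a $N(0,R^2)$ variable. The event
$G=\{|x-\bar x|\le\nu^{-1/4}\bar s\}$ therefore has $\Pi^N$-probability tending
to one.

The mode of $P_{j,x}$ is $s_j=(x+D_j)/2$, where $D_j^2=x^2+4(j-1)$. Since
$\bar x^2+4\nu=(k\bar s)^2$, we have $D_j\sim k\bar s$ and $s_j\sim\bar s$,
uniformly on $G$ and for $\nu\le j\le n_0$. Consequently
\[
\sqrt k\,(s_{n_0}-s_\nu)=\frac{2p\sqrt k}{D_{n_0}+D_\nu}\sim
\frac{p}{\sqrt{\nu(2+q)}}\to\Delta .
\]
The second derivative of the log density of $P_{j,x}$ is $-1-(j-1)/s^2$. It is
at most $-1$ everywhere, and equals $-k+o(1)$ at bounded distance from $s_j$. By
dominated convergence, $\sqrt k(s-s_j)$ tends in law to $N(0,1)$, with the same
uniformity. For $F=G\cap\{s\le(s_\nu+s_{n_0})/2\}$ it follows that
\[
\Pi^N(F)\to\Phi(\Delta/2),\qquad \sup_\pi\Pi(F)\le\Phi(-\Delta/2)+o(1).
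\]

\textit{Attainment in (a).} We may assume $\Delta<\infty$. Let $W=A-\zeta^TB$
and $t=p\omega/(2\nu)$. By (\ref{mgf}), the baseline cumulant function of $W$ is
$c(v)=-\frac\nu2\log(1-2v-qv^2)$. Since $(2+q)t=p/\nu\to0$ and
$\nu(2+q)t^2=pt\to\Delta^2$, expanding the logarithm gives
\[
c(bt)-b\nu t\to b^2\Delta^2/2\qquad\text{for each fixed real }b .
\]
Let $Q$ have density $L=e^{tW-c(t)}$ with respect to $\Pi^N$. Under $\Pi^N$,
$\log L$ then tends in law to $N(-\Delta^2/2,\Delta^2)$. The total variation
distance between $Q$ and $\Pi^N$ is $\E_N(1-L)_+$, which tends to
$2\Phi(\Delta/2)-1$. By (\ref{euler}), the divergence of the posterior under
$\pi^{(1)}$ from $Q$ is
\[
\KL_{\pi^{(1)}}-\{tn_0-c(t)\}.
\]
The term in braces tends to $\Delta^2/2$, and
$\KL_{\pi^{(1)}}\le\Delta^2/2+o(1)$ by Theorem \ref{thm:kl}(b). Pinsker's
inequality completes the proof of (a).

(b) Sufficiency follows from (a). For necessity, suppose that $p^2/\nu$ is
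bounded away from zero along a subsequence, and put $p'=\min(p,\nu^{3/4})$. The
laws $P_{j,x}$ increase stochastically with $j$, so the lower bound above
remains valid with $p'$ and $\nu+p'$ in place of $p$ and $n_0$. Since $\omega$ is
bounded away from zero, so is $p'\sqrt{\omega/(2\nu)}$. Hence $\inf_\pi\TV_\pi$
does not tend to zero.
\end{proof}

\subsection{Frequentist bias}

The same bound appears without reference to a baseline posterior. Measure the
biases of $\hat\sigma^2$ and $\hat\mu$ in standard errors of the usual unbiased
estimates. On the scale of (\ref{impact}), the total squared bias is
\[
\mathcal B^2(\theta)=\nu^2\Big(\frac{\E\hat\sigma^2}{\sigma^2}-1\Big)^2
+2\nu\,\frac{|\E\hat\mu-\mu|^2}{\sigma^2},
\]
where expectations are over repeated samples. For an invariant prior it depends
on $\theta$ only. A prior can be tailored to a single value of $\theta$, so we
average locally, as in the van Trees inequality (Gill and Levit, 1995). Let
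$\overline{\mathcal B^2}$ be the mean of $\mathcal B^2(\theta)$ over
$\theta\sim N_p(\theta_0,\Id)$, and put $\omega_0=\{1+|\theta_0|^2/(2\nu)\}^{-1}$.

\begin{theorem}\label{thm:bias}
For every $\theta_0$, and every invariant prior for which $\hat\mu$ has a finite
second moment under this average,
\[
\overline{\mathcal B^2}\ge(1+2p/\nu)^{-2}\,p^2\omega_0 .
\]
For $\pi^{(1)}$,
$\overline{\mathcal B^2}\le\{1+O(\nu^{-1/2})\}(p^2\omega_0+1)$, uniformly in $p$
and $\theta_0$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $\alpha=0$, and let $b_\sigma(\theta)$ and $b_\mu(\theta)$ be
the two biases. Under the joint law of $\theta$ and the data,
$\E(2\theta-\theta_0\,|\,\by)=z$. Therefore
\[
\E\,z^T(z-\hat\mu)=\E\,(2\theta-\theta_0)^T(z-\hat\mu)
=-\E\,(2\theta-\theta_0)^Tb_\mu(\theta).
\]
Taking expectations in (\ref{euler}) gives
$p=-\E\{n_0b_\sigma+(2\theta-\theta_0)^Tb_\mu\}$. By Cauchy--Schwarz,
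\[
p^2\le\Big(\frac{n_0^2}{\nu^2}+\frac{|\theta_0|^2+4p}{2\nu}\Big)
\overline{\mathcal B^2}\le\frac{(1+2p/\nu)^2}{\omega_0}\;\overline{\mathcal B^2}.
\]

For $\pi=\pi^{(1)}$ put $v=S/\nu$ and $x=\E_\pi A/\nu$; by (\ref{rep}),
$x\ge1-1/\nu$. We have $\nu(\hat\sigma^2-v)=-v(\E_\pi A-\nu)/x$ and
$\sqrt\nu(\hat\mu-z)=\sqrt v\,\E_\pi B/x$. Since $v$ and $z$ are unbiased,
Jensen's inequality and Theorem \ref{thm:opt}(a) give
\[
\overline{\mathcal B^2}\le(1-1/\nu)^{-2}\,\E\{\max(v,v^2)(p^2\omega+1)\}.
\]
Here $z\sim N_p(\theta_0,2\Id)$ is independent of $S\sim\chi^2_\nu$, and
$\E\max(v,v^2)=1+O(\nu^{-1/2})$. Write $\omega=2\nu v/(2S+|z|^2)$ and absorb a
factor $v^2$ into the density of $S$. With $S'\sim\chi^2_{\nu+4}$,
\[
\E\{\max(v,v^2)\,\omega\}=2(\nu+2)\,\E\,\frac{\max(1,S'/\nu)}{2S'+|z|^2}
\le2\nu\{1+O(\nu^{-1/2})\}\,\E\,\frac1{2S'+|z|^2},
\]
because an increasing and a decreasing function of $S'$ have nonpositive
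covariance. Finally, the Laplace transforms of $S'$ and $|z|^2$ and the
substitution $s=t/(1+4t)$ give
\begin{align*}
\E\,\frac1{2S'+|z|^2}
&=\int_0^\infty(1+4t)^{-(\nu+p)/2-2}\,e^{-|\theta_0|^2t/(1+4t)}\,dt\\
&\le\int_0^{1/4}(1-4s)^{\nu/2}e^{-|\theta_0|^2s}\,ds\le\frac{1}{2\nu+|\theta_0|^2}.
\qedhere
\end{align*}
\end{proof}

The two bounds agree asymptotically when $p/\nu\to0$ and $p^2\omega_0\to\infty$.
When $p/n\to\kappa\in(0,1)$ and $|\theta_0|^2=O(n)$, the lower bound is of order
$n^2$. In that case either the relative bias of $\hat\sigma^2$, or the bias per
coordinate of $\hat\mu$ in standard errors, stays away from zero in root mean
square.

\section{Consistency of the LI Bayes factor}\label{sec:cons}

Because $a<\nu$, the Bayes factor (\ref{BFa}) tends to infinity as $R^2\to1$, so
it is information consistent. Its large-sample behavior is as follows.

\begin{theorem}\label{thm:cons}
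Fix $a>0$.
\begin{enumerate}
\item[(a)] For fixed $p$, and uniformly on $R^2\le r<1$,
\[
-2\log BF^{(a)}=n\log(1-R^2)+p\log n+O(1)=BIC_\ell-BIC_0+O(1).
\]
\item[(b)] If $M_\ell$ is true, $p/n\to\kappa\in(0,1)$ and
$|\theta|^2/n\to s<\infty$, then in probability
\[
\frac2n\log BF^{(a)}\to\log(1+s)-\kappa\log\frac{2+s-\kappa}{\kappa},
\]
whereas the J-PEP Bayes factor tends to zero for every $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Stirling's formula, $\log C_a=-\frac p2\log n+O(1)$ in case (a), and
$\frac2n\log C_a\to\kappa\log\kappa+(1-\kappa)\log(1-\kappa)$ in case (b). In case
(b) we also have $1-R^2\to(1-\kappa)/(1+s)$ in probability. Both expansions now
follow from (\ref{BFa}). By (\ref{glik}) and $u\le1/(n+1)$, the J-PEP Bayes
factor is at most $(n+1)^{-p/2}(1-R^2)^{-n_0/2}$, which tends to zero.
\end{proof}

By (a), LI selection inherits the consistency of BIC over a fixed set of models
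that contains the true one, when the full design satisfies
$\X^T\X/n\to$ a positive definite matrix. The limit in (b) is negative at $s=0$
and positive for large $s$. With proportionally many covariates the LI Bayes
factor therefore selects a true $M_0$ and detects strong signals, although it
misses weak ones.

\section{Multivariate responses}\label{sec:multi}

The bound and the construction extend to $r\le\nu$ responses with unknown error
precision matrix $\Lambda$. Now $z$ and $\mu$ are $p\times r$ matrices, and $S$ is
the positive definite $r\times r$ matrix of residual sums of squares and
products. The baseline priors are flat in the coefficients and have density
$|\Lambda|^{-(r+1)/2}$, so that $m_0^N\propto|S+z^Tz|^{-n_0/2}$. We call a prior
invariant if its Bayes factor is unchanged when the response matrix $Y$ is
replaced by $YC+\X_0b$ with $C$ nonsingular. The impact is (\ref{impact}), with
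natural parameter $(\Lambda,\bb_\ell\Lambda)$. Put $\zeta=zS^{-1/2}$ and
$\Omega=(\Id_r+\zeta^T\zeta/2)^{-1}$.

\begin{theorem}\label{thm:multi}
Every invariant prior has $\imp^2\ge p^2\tr\Omega$ for every data set. If
$r-1<a<\nu-r+1$, there is an invariant prior, proper for $\mu$ given $\Lambda$,
with
\[
m_\pi\propto|S|^{-(\nu-a)/2}\,|S+z^Tz/2|^{-(p+a)/2}
\quad\text{and}\quad
\imp^2=p^2\tr\Omega+a^2(r-\tr\Omega).
\]
\end{theorem}

\begin{proof}
Let $A=S^{1/2}\Lambda S^{1/2}$ and $B=(\mu-z)\Lambda S^{1/2}$. Under the baseline
posterior, $A$ is Wishart$(\nu,\Id_r)$, and given $A$ the rows of $B$ are
independent $N(0,A)$. An invariant prior has $m_\pi$ free of $z_0$. As in Lemma
\ref{lem:impact}, it follows that
\[
\imp^2=\|\E_\pi A-\nu\Id_r\|^2+2\|\E_\pi B\|^2
\]
in Frobenius norms, and that $\E_\pi\Lambda=-2\nabla_S\log m_\pi$ and
$\E_\pi(\mu-z)\Lambda=\nabla_z\log m_\pi$.

Invariance means that $m_\pi(zC,C^TSC)=|\det C|^{-n_0}m_\pi(z,S)$.
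Differentiating at $C=\Id_r$ gives $\E_\pi(A-\zeta^TB)=n_0\Id_r$. Subtract
$\nu\Id_r$ and take the inner product with $\Omega$. By Cauchy--Schwarz,
\[
p\tr\Omega\le\imp\,\big(\|\Omega\|^2+\|\zeta\Omega\|^2/2\big)^{1/2}
=\imp\,(\tr\Omega)^{1/2}.
\]

For the construction, let $\Lambda=\Lambda_1+\Lambda_2$, where the positive
definite matrices $\Lambda_1,\Lambda_2$ have joint prior density proportional to
\[
|\Lambda|^{-\nu/2}\,|\Lambda_1|^{(a-r-1)/2}\,|\Lambda_2|^{(\nu-a-r-1)/2}.
\]
The matrix Beta integral, which converges for the stated range of $a$, shows
that $\Lambda$ has the baseline density. Let $\alpha$ be flat, and let the rows of
$\mu$ be independent $N(0,2\Lambda_1^{-1}-\Lambda^{-1})$. The rows of $z$ are then
$N(0,2\Lambda_1^{-1})$, and the integrated likelihood is proportional to
\[
|\Lambda|^{\nu/2}\,|\Lambda_1|^{p/2}
\exp\big[-\tfrac12\tr\{\Lambda_2S+\Lambda_1(S+z^Tz/2)\}\big].
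\]
Two Wishart integrals give the stated $m_\pi$, which has the required
invariance. Its derivatives give $\E_\pi A-\nu\Id_r=(p+a)\Omega-a\Id_r$ and
$\E_\pi B=-(p+a)\zeta\Omega/2$. The formula for $\imp^2$ follows from
$\Omega\zeta^T\zeta\Omega/2=\Omega-\Omega^2$.
\end{proof}

\section{Discussion}\label{sec:disc}

Bartlett's paradox suggests that there is no least-informative prior for model
selection, since any proper prior can be made more diffuse. Invariance changes
this. It ties the scale of the coefficients to $\sigma$, so a diffuse prior on the
coefficients distorts the posterior of $\sigma$, and a concentrated one shrinks
the coefficients. For Gaussian linear models and the measure of impact
(\ref{impact}), we have shown that

\begin{itemize}

\item every invariant prior has impact at least $p\sqrt\omega$ degrees of
freedom;

\item a unique, improper, invariant prior attains this bound for all data, and
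for $\nu\ge2$ a proper prior with a closed-form Bayes factor comes within one of
it in squared impact; and

\item the fixed-power J-PEP prior can exceed the bound by an arbitrarily large
factor, while the compatible C-PEP prior nearly attains it when $p=o(n)$.

\end{itemize}

These results bear on whether one prior can serve for both selection and
estimation. For $R^2$ bounded away from one and $\nu\to\infty$, Theorem
\ref{thm:tv} shows that an invariant prior can reproduce the usual objective
posterior exactly when $p=o(\sqrt\nu)$. For larger $p$ the LI priors distort the
posterior too. A user who wants the classical intervals within a fixed large
model should compute them under the baseline prior, or accept a Bayes factor
that depends on the units as in (\ref{noninv}).

Two questions remain open. When $p$ is proportional to $n$, Theorems
\ref{thm:lower} and \ref{thm:opt} still hold, but the Kullback--Leibler bounds of
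Theorem \ref{thm:kl} differ by a constant factor, and the optimal prior for that
divergence may be different. Our argument also relies on an unknown scale
parameter, so logistic and Poisson regression would need another principle.

\section*{Abbreviations used in the paper}

BIC = Bayesian information criterion, C-PEP = Cauchy (conditional,
random-power) PEP prior, J-PEP = PEP prior with Jeffreys baseline, KL =
Kullback--Leibler, LI = least-informative, PEP = power-expected-posterior, TV =
total variation.

\section*{References}

\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 1pt}

\item Bartlett, M.~S. (1957), `A comment on D.~V. Lindley's statistical
paradox', \textit{Biometrika} \textbf{44}, 533--534.

\item Bayarri, M.~J., Berger, J.~O., Forte, A. and Garc\'ia-Donato, G. (2012),
`Criteria for Bayesian model choice with application to variable selection',
\textit{Annals of Statistics} \textbf{40}, 1550--1577.

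\item Bayarri, M.~J. and Garc\'ia-Donato, G. (2008), `Generalization of Jeffreys
divergence-based priors for Bayesian hypothesis testing', \textit{Journal of the
Royal Statistical Society B} \textbf{70}, 981--1003.

\item Berger, J.~O. and Pericchi, L.~R. (1996), `The intrinsic Bayes factor for
model selection and prediction', \textit{Journal of the American Statistical
Association} \textbf{91}, 109--122.

\item Bernardo, J.~M. (1979), `Reference posterior distributions for Bayesian
inference', \textit{Journal of the Royal Statistical Society B} \textbf{41},
113--147.

\item Fouskakis, D. and Ntzoufras, I. (2016), `Power-conditional-expected
priors: using $g$-priors with random imaginary data for variable selection',
\textit{Journal of Computational and Graphical Statistics} \textbf{25}, 647--664.

\item Fouskakis, D. and Ntzoufras, I. (2022), `Power-expected-posterior priors
as mixtures of $g$-priors in normal linear models', \textit{Bayesian Analysis}
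\textbf{17}, 1073--1099.

\item Fouskakis, D., Ntzoufras, I. and Draper, D. (2015),
`Power-expected-posterior priors for variable selection in Gaussian linear
models', \textit{Bayesian Analysis} \textbf{10}, 75--107.

\item Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018),
`Power-expected-posterior priors for generalized linear models',
\textit{Bayesian Analysis} \textbf{13}, 721--748.

\item Gill, R.~D. and Levit, B.~Y. (1995), `Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound', \textit{Bernoulli} \textbf{1},
59--79.

\item Jeffreys, H. (1961), \textit{Theory of Probability}, 3rd edn, Oxford
University Press.

\item Kass, R.~E. and Wasserman, L. (1995), `A reference Bayesian test for
nested hypotheses and its relationship to the Schwarz criterion',
\textit{Journal of the American Statistical Association} \textbf{90}, 928--934.

\item Ley, C., Reinert, G. and Swan, Y. (2017), `Distances between nested
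densities and a measure of the impact of the prior in Bayesian statistics',
\textit{Annals of Applied Probability} \textbf{27}, 216--241.

\item Li, Y. and Clyde, M.~A. (2018), `Mixtures of $g$-priors in generalized
linear models', \textit{Journal of the American Statistical Association}
\textbf{113}, 1828--1845.

\item Liang, F., Paulo, R., Molina, G., Clyde, M.~A. and Berger, J.~O. (2008),
`Mixtures of $g$ priors for Bayesian variable selection', \textit{Journal of the
American Statistical Association} \textbf{103}, 410--423.

\item Maruyama, Y. and George, E.~I. (2011), `Fully Bayes factors with a
generalized $g$-prior', \textit{Annals of Statistics} \textbf{39}, 2740--2765.

\item Moran, G.~E., Ro\v{c}kov\'a, V. and George, E.~I. (2019), `Variance prior
forms for high-dimensional Bayesian variable selection', \textit{Bayesian
Analysis} \textbf{14}, 1091--1119.

\item Morita, S., Thall, P.~F. and M\"uller, P. (2008), `Determining the
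effective sample size of a parametric prior', \textit{Biometrics} \textbf{64},
595--602.

\item P\'erez, J.~M. and Berger, J.~O. (2002), `Expected-posterior prior
distributions for model selection', \textit{Biometrika} \textbf{89}, 491--511.

\item Stone, M. and Dawid, A.~P. (1972), `Un-Bayesian implications of improper
Bayes inference in routine statistical problems', \textit{Biometrika}
\textbf{59}, 369--375.

\item Zellner, A. and Siow, A. (1980), `Posterior odds ratios for selected
regression hypotheses', in \textit{Bayesian Statistics 1}, Valencia University
Press, pp.~585--603.

\end{list}

\end{document}
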